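\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\D{\mathcal D}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\L{\mathcal L}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\DeclareMathOperator{\slack}{sl}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Bet}{Beta}

\title{Sample Complexity of Robust Linear and Kernel Classification\\ on Separated Data, up to an Additive Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed for adversarially robust learning when the data has a large margin and admits a perfectly robust linear classifier. Bhattacharjee, Jha and Chaudhuri proved a lower bound of $\Omega(d/n)$ on the expected robust loss in this setting, where the standard loss is $O(1/n)$. We determine the sample complexity of their problem to within $2d$ samples, at every accuracy $\epsilon$ and every confidence $\delta$. It lies between $n^*-2d$ and $n^*$, where $n^*$ is the least $n$ with $\P[\Bin(n-1,\epsilon)<d]\le\delta$. Likewise, the minimax expected robust loss lies between $\frac{d}{n+2d}$ and $\frac dn$. The lower bounds apply to learners with arbitrary outputs, to every $\ell_p$ norm with $1\le p\le\infty$, and to every aspect ratio above the smallest possible value, $2$. We also carry out the extension to kernels that those authors left open. For a broad class of analytic kernels with an $N$-dimensional feature space, the same bounds hold with $N-1$ in place of $d$. For universal kernels, such as the Gaussian kernel, the minimax expected robust loss is exactly $\frac12$ at every sample size, already in the plane.
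\end{abstract}

\section{Introduction}

A classifier is adversarially robust at an example if it gives the correct label to every point within distance $r$ of that example. The robust learning problem is to find, from $n$ independent samples, a classifier with this property on most of the distribution. In ordinary classification, a large margin between the classes makes the number of samples independent of the dimension. This paper asks how much a margin is worth once robustness is required.

Bhattacharjee, Jha and Chaudhuri \cite{BJC} posed this question for distributions on $\R^d$ that have a linear classifier of zero robust loss and whose \emph{aspect ratio}, the diameter divided by the margin, is at most a constant $\rho$. On such data the expected standard loss is $O(1/n)$. Their main theorem is a lower bound of $\Omega(d/n)$ on the expected robust loss, for $\ell_p$ perturbations with $p>1$ and for $\rho>20$. Its proof treats learners that output linear classifiers. This leaves room for the margin to help in several ways. It could help a learner with nonlinear outputs, it could save a factor that grows as $\rho$ decreases, or it could reduce the cost of high confidence.

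We show that in the worst case the margin is worth at most $2d$ samples, whatever the accuracy and the confidence.

On the side of lower bounds, fix any $\rho>2$ and any $p\in[1,\infty]$. We prove that the worst-case robust loss of every learner has tails at least as heavy as those of a $\Bet(d,n+d)$ random variable, and mean at least $d/(n+2d)$. The hard distributions are concentrated in two tiny clusters that are known in advance, so accurate classification needs no samples at all. We also prove that every learner has a single distribution on which its expected robust loss is at least $(1-o(1))d/n$ along a sequence of sample sizes.

On the side of upper bounds, we give a learner whose robust loss is stochastically dominated by $\Bet(d,n-d)$, with no assumption on the aspect ratio. The two bounds differ only by the shift $n\mapsto n+2d$.

Finally, we treat kernel classifiers, for which \cite{BJC} gave an upper bound and left the lower bound open. The number that replaces $d$ is the dimension of the feature space minus one, even if the embedded data has aspect ratio close to $2$. For the polynomial kernel of degree $t$ this number is $\binom{d+t}{t}-1$. For the Gaussian kernel, no sample size gives a better worst-case expected robust loss than guessing.

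\subsection{Related Work}

Gaps between standard and robust sample complexity were established for Gaussian mixtures by Schmidt et al.\ \cite{Schmidt} and sharpened by Dan, Wei and Ravikumar \cite{DWR}. The classes overlap in those models. The separated model and the family of distributions used here are from \cite{BJC}, which is the closest earlier work. We compare with it in Section~\ref{sec:comparison}.

Without margin assumptions, Cullina, Bhagoji and Mittal \cite{CBM} showed that the robust VC dimension of halfspaces is $d+1$. Montasser, Hanneke and Srebro \cite{MHS} showed that some VC classes are robustly learnable only by improper learners, so a lower bound for proper learners need not extend to all learners. Recently, Montasser \cite{Montasser} and Hanneke and Shaeiri \cite{HS} proved that $O((v+\log(1/\delta))/\epsilon)$ samples suffice in the robustly realizable case for every class of VC dimension $v$. These bounds are optimal up to constant factors in the worst case over perturbation sets. The matching lower bound is the one for ordinary PAC learning, which gives no dependence on $d$ when the aspect ratio is bounded.

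For ordinary learning in expectation, Li, Long and Srinivasan \cite{LLS} showed that the rate $v/n$ has the asymptotically correct constant for worst-case VC classes. Beta tails are familiar from scenario optimization. Campi and Garatti \cite{CG} proved such a bound for the solution of a random convex program, and showed that this solution attains it on fully supported programs. Our upper bound is a reduction to their theorem. Our lower bound shows that on the present problem no other procedure improves on their sample size by more than $2d$.

The lower bound borrows several ideas. Placing $d$ threshold problems side by side and averaging over a prior comes from \cite{BJC}. Defeating improper learners by overlapping perturbation sets is the idea behind robust shattering \cite{MHS}. Ramsey's theorem was used to make algorithms depend only on order types in \cite{MSM}, and in learning theory in \cite{ALMM}. Lower bounds for one fixed distribution at infinitely many sample sizes were studied by Antos and Lugosi \cite{AL}.

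\section{Preliminaries}

Examples lie in $\R^d\times\{\pm1\}$. Throughout, $p\in[1,\infty]$ and $r>0$ are fixed, and $q$ is the exponent dual to $p$. We write $B_p(x,s)$ for the closed $\ell_p$ ball of radius $s$, abbreviate $B(x)=B_p(x,r)$, and put $[k]=\{1,\dots,k\}$.

\subsection{Standard and Robust Loss}

\begin{defn}
A classifier $f:\R^d\to\{\pm1\}$ is \textbf{astute} at $(x,y)$ if $f\equiv y$ on $B(x)$. For $(x,y)\sim\D$, the \textbf{robust loss} $\L_r(f,\D)$ is the probability that $f$ is not astute at $(x,y)$, and the \textbf{standard loss} is the probability that $f(x)\ne y$.
\end{defn}

A continuous function $g:\R^d\to\R$ defines the classifier $f_g$ that equals $+1$ exactly where $g\ge0$. The \textbf{slack} of $g$ at an example is
\[
\slack(g;x,y)=\min_{z\in B(x)}y\,g(z).
\]
If the slack is positive, then $f_g$ is astute at $(x,y)$.

\subsection{Expected Loss and Sample Complexity}

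A \textbf{learning algorithm} $A$ maps a sample $S$ to a classifier $A_S$. It may be randomized, and its output is unrestricted apart from the measurability needed to define its loss. Probabilities over $S$ include the randomness of $A$. We write $E\L_r^n(A,\D)=\E_{S\sim\D^n}\L_r(A_S,\D)$.

\begin{defn}
For a family $\F$ of distributions, $n\ge1$ and $\epsilon,\delta\in(0,1)$, let
\[
E_n(\F)=\inf_A\sup_{\D\in\F}E\L_r^n(A,\D),\qquad
P_{n,\epsilon}(\F)=\inf_A\sup_{\D\in\F}\P_{S\sim\D^n}[\L_r(A_S,\D)>\epsilon].
\]
The \textbf{robust sample complexities} $m_r^\epsilon(\F)$ and $m_r^{\epsilon,\delta}(\F)$ are the least $n$ with $E_n(\F)\le\epsilon$ and the least $n$ with $P_{n,\epsilon}(\F)\le\delta$, respectively.
\end{defn}

Our bounds are expressed through the function
\[
\beta_k(n,\epsilon)=\P[\Bin(n-1,\epsilon)<k].
\]
It equals $1$ for $n\le k$. For $n>k$ it is the probability that a $\Bet(k,n-k)$ variable exceeds $\epsilon$. Hence $\int_0^1\beta_k(n,\epsilon)\,d\epsilon=\min\{1,k/n\}$.

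\subsection{Linear classifiers and linear $r$-separability}

A linear classifier is a classifier $f_g$ with $g$ affine. The following notions are those of \cite{BJC}.

\begin{defn}
A distribution $\D$ is \textbf{linearly $r$-separable} if some linear classifier has robust loss $0$. Its \textbf{margin} $\gamma(\D)$ is the largest $\ell_2$ distance from its support to a hyperplane that separates the two labels. Its \textbf{aspect ratio} $\rho(\D)$ is the $\ell_2$ diameter of its support divided by $\gamma(\D)$. If only one label occurs, we set $\rho(\D)=0$.
\end{defn}

The benchmark from standard classification is that the hard margin SVM has expected standard loss $O(\rho(\D)^2/n)$ in any dimension \cite[Chapter 10]{Vapnik}.

\section{Lower Bounds}

\begin{defn}
$\F_{r,\rho}$ is the family of linearly $r$-separable distributions on $\R^d\times\{\pm1\}$ with aspect ratio at most $\rho$.
\end{defn}

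The following theorem is the central result of the paper.

\begin{thm}\label{thm:lower}
Let $d\ge1$, $p\in[1,\infty]$, $r>0$ and $\rho>2$. Every learning algorithm $A$ satisfies the following.
\begin{enumerate}
\item For all $n\ge1$ and $\epsilon\in(0,1)$,
\[
\sup_{\D\in\F_{r,\rho}}\P_{S\sim\D^n}[\L_r(A_S,\D)>\epsilon]\ge\beta_d(n+2d,\epsilon),
\qquad
\sup_{\D\in\F_{r,\rho}}E\L_r^n(A,\D)\ge\frac{d}{n+2d}.
\]
\item There is a single $\D\in\F_{r,\rho}$ with $\limsup_{n\to\infty}n\,E\L_r^n(A,\D)\ge d$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Theorem~\ref{thm:upper} below gives the upper bounds $\beta_d(n,\epsilon)$ and $d/n$, so the constant $d$ in part 2 is exact.

The condition $\rho>2$ cannot be weakened. Suppose that both labels occur, and let $w$ be the unit normal of a maximum margin hyperplane. Then $\langle w,x^+-x^-\rangle\ge2\gamma(\D)$ for all positive $x^+$ and negative $x^-$ in the support. Thus $\rho(\D)\ge2$, and equality forces $x^+-x^-=2\gamma(\D)w$ for all such pairs, so that each class is a single point. A learner can then return a robust separator if it has seen both labels, and otherwise the constant label that it has seen. If the classes have masses $\theta$ and $1-\theta$, its expected robust loss is $\theta(1-\theta)^n+(1-\theta)\theta^n\le1/n$.

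In terms of sample complexity, Theorems~\ref{thm:lower} and~\ref{thm:upper} read as follows.

\begin{cor}\label{cor:sample}
Let $\rho>2$ and $n^*=\min\{n\ge1:\beta_d(n,\epsilon)\le\delta\}$. For all $\epsilon,\delta\in(0,1)$,
\[
n^*-2d\le m_r^{\epsilon,\delta}(\F_{r,\rho})\le n^*,
\qquad
\frac d\epsilon-2d\le m_r^\epsilon(\F_{r,\rho})\le\Big\lceil\frac d\epsilon\Big\rceil .
\]
\end{cor}

For $\delta\le\frac12$, Markov's inequality gives $n^*\ge d/(2\epsilon)$. The ratio of the two bounds on $m_r^{\epsilon,\delta}$ is therefore at least $1-4\epsilon$, uniformly in $d$ and $\delta$. For fixed $d$ and $\delta$, the Poisson limit shows that $\epsilon\,m_r^{\epsilon,\delta}$ converges, as $\epsilon\to0$, to the $(1-\delta)$-quantile of the $\mathrm{Gamma}(d,1)$ distribution.

\subsection{Comparison with \cite{BJC}, \cite{Montasser} and \cite{HS}}\label{sec:comparison}

\paragraph{Summary of the earlier bounds.}
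The main theorem of \cite{BJC} gives expected robust loss at least $cd/n$ on $\F_{r,\rho}$, for an unspecified $c>0$, when $p>1$ and $\rho>20$. It is stated for every algorithm, and its key lemma assumes a linear output. The theorems of \cite{Montasser,HS} give $E_n(\F_{r,\rho})=O(d/n)$ and $m_r^{\epsilon,\delta}(\F_{r,\rho})=O((d+\log(1/\delta))/\epsilon)$.

\paragraph{Comparison with the present bounds.}
Theorem~\ref{thm:lower} covers arbitrary outputs, the case $p=1$, and the optimal range of $\rho$. It controls the entire distribution of the loss. The constant factors between the earlier upper and lower bounds are replaced by an additive term that does not depend on $\epsilon$ or $\delta$.

The term $2d$ in the lower bound $d/(n+2d)$ cannot be replaced by $Cd$ with a constant $C<2$. Indeed, a uniformly random constant classifier has expected robust loss $\frac12$, whereas $d/(n+Cd)>\frac12$ for large $d$. We do not determine the exact position of the sample complexity inside the window of width $2d$. In particular, when $n$ is proportional to $d$, our bounds $d/(n+2d)$ and $\min\{\frac12,d/n\}$ can differ by a factor of up to $2$.

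\subsection{Intuition behind Theorem~\ref{thm:lower}}

Take $p=2$ and a horizontal hyperplane, and mark $d$ affinely independent points on it, close together. Above each marked point, choose many tiny heights. A positive example is a ball of radius $r$ whose lowest point is at one of these heights. A negative example is a ball whose highest point is at one of them. The centers form two small clusters at distance about $2r$, so the aspect ratio is close to $2$.

By tilting the hyperplane, we can choose its height above each of the $d$ marked points independently. A tilt of size $\kappa$ changes these heights by order $\kappa$, while the curvature of the balls contributes only order $\kappa^2$. Thus $d$ independent threshold problems fit inside the two clusters. Moreover, a positive ball meets every negative ball that reaches at least as high above the same point. Consequently, any classifier, linear or not, is no better than some choice of $d$ thresholds.

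It remains to find the exact cost of learning these thresholds. Each true threshold has a region of unobserved mass on either side of it. Ramsey's theorem provides a set of heights on which the learner essentially uses only their relative order. Such a learner cannot aim between the two regions, so it must give up one of them, and its choice is independent of their masses. Under our prior these masses are among the $n+2d$ spacings of $n+2d-1$ uniform points in $[0,1]$. A sum of $d$ such spacings has the $\Bet(d,n+d)$ distribution.

The resulting distributions have very little room to spare beyond the radius $r$. This is unavoidable, because the perceptron bound of \cite{BJC} is independent of $d$ when the spare room is comparable to the diameter of the perturbed data.

\paragraph{General Hypothesis Classes.}
The argument needs only a decision boundary that is touched from both sides by balls at $k$ points, and that can be moved independently at those points. Appendix~\ref{app:lower} is written in this generality. For kernels, the additional task is to find a boundary with the largest possible $k$. A flat boundary does not suffice, because many functions in the feature space may vanish on it.

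\section{Upper Bounds}

The condition that an affine function have nonnegative slack at an example is convex in its $d+1$ coefficients. To match Theorem~\ref{thm:lower}, we must use only $d$ variables, and we must also classify the boundaries of the closed balls correctly. Algorithm 1 spends one example on fixing the scale of the function. It then demands a small positive slack and lets this demand tend to zero.

We state it for a feature map $\Phi:\R^d\to\R^k$. The linear case is $\Phi(z)=z$ and $k=d$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Anchored-Robust-Separator}
\begin{enumerate}
\item \textbf{Input:} $S=((x_1,y_1),\dots,(x_n,y_n))$.
\item For $w\in\R^k$, let $g_w(z)=y_1+\langle w,\Phi(z)-\Phi(x_1)\rangle$.
\item For $\eta>0$, let $C_\eta(x,y)=\{w:\slack(g_w;x,y)\ge\eta(1+\|w\|_2^2)\}$.
\item Let $w^\eta$ minimize the first coordinate over $\bigcap_{i=1}^nC_\eta(x_i,y_i)$. If this set is empty, let $w^\eta=0$.
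\item \textbf{Return} the classifier that labels $z$ by $+1$ if $g_{w^{1/l}}(z)>0$ for all sufficiently large integers $l$, and by $-1$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:upper}
Let $A$ be Algorithm 1 with $\Phi(z)=z$. For every linearly $r$-separable $\D$, every $n\ge1$ and every $\epsilon\in(0,1)$,
\[
\P_{S\sim\D^n}[\L_r(A_S,\D)>\epsilon]\le\beta_d(n,\epsilon),\qquad E\L_r^n(A,\D)\le\frac dn .
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. The algorithm is deterministic. Its last step is a limit, and we make no claim about its running time.

\subsection{Generalization to Kernel Classifiers}

Let $K$ be a continuous positive semidefinite kernel on $\R^d$, with feature map $\phi$ into a Hilbert space. Let $\G_K$ be the linear span of the functions $K(x,\cdot)$. Kernel classifiers are the classifiers $f_g$ with $g\in\G_K$.

\begin{defn}
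A distribution $\D$ is \textbf{$(K,r)$-separable} if some kernel classifier has robust loss $0$. The family $\F^K_{r,\rho}$ consists of the $(K,r)$-separable distributions whose image under $\phi$ has aspect ratio at most $\rho$.
\end{defn}

Perturbations are still $\ell_p$ balls in $\R^d$. The SVM in feature space has expected standard loss $O(\rho^2/n)$ on this family.

\begin{defn}
$K$ is \textbf{regular} if $\G_K$ consists of real-analytic functions, contains the constants, and the gradients of its members at some point span $\R^d$. It is \textbf{universal} if $\G_K$ is uniformly dense in the continuous functions on every compact set.
\end{defn}

The kernel $(1+\langle x,x'\rangle)^t$, $t\ge1$, is regular, and $\G_K$ is the space of polynomials of degree at most $t$. The Gaussian kernel is universal \cite{Steinwart}.

\begin{thm}\label{thm:kernel}
Let $d\ge2$, $p\in[1,\infty]$ and $\rho>2$. For every regular $K$ there is $r_0=r_0(K,p)\in(0,\infty]$, equal to $\infty$ if $\G_K$ contains the affine functions, such that the following hold.
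\begin{enumerate}
\item If $K$ is regular, $r<r_0$ and $\dim\G_K=k+1<\infty$, then for all $n\ge1$ and $\epsilon\in(0,1)$,
\[
\beta_k(n+2k,\epsilon)\le P_{n,\epsilon}(\F^K_{r,\rho})\le\beta_k(n,\epsilon),
\qquad
\frac{k}{n+2k}\le E_n(\F^K_{r,\rho})\le\frac kn .
\]
Moreover, every algorithm $A$ has some $\D\in\F^K_{r,\rho}$ with $\limsup_n n\,E\L_r^n(A,\D)\ge k$.
\item If $K$ is regular, $r<r_0$ and $\dim\G_K=\infty$, then $E_n(\F^K_{r,\rho})=\frac12$ and $P_{n,\epsilon}(\F^K_{r,\rho})=1$ for all $n\ge1$ and $\epsilon<\frac12$.
\end{enumerate}
The conclusion of part 2 also holds for every universal $K$ and every $r>0$.
\end{thm}

The proof is in Appendix~\ref{app:kernel}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has three steps.
\begin{enumerate}
\item Section~\ref{app:construct} constructs finite sets of examples, called ladders, that encode $k$ threshold problems inside two small clusters.
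\item Section~\ref{app:loss} bounds the loss of an arbitrary learner on a ladder.
\item Section~\ref{app:together} combines these steps, and iterates them to obtain a single hard distribution.
\end{enumerate}
Throughout, $\G$ is a finite-dimensional vector space of $C^1$ functions on $\R^d$, with its usual topology. For Theorem~\ref{thm:lower} it will be the space of affine functions.

\subsection{Constructing the hard examples}\label{app:construct}

\subsubsection{Defining contacts}

\begin{defn}
A pair $(z,u)$ with $\|u\|_p=r$ is a \textbf{contact} of $g$ if $g(z)=0$, $\langle\nabla g(z),u\rangle>0$, and
\[
yg>0\ \text{ on }\ B(z+yu)\setminus\{z\}\qquad\text{for }y=\pm1 .
\]
Contacts $(z_1,u_1),\dots,(z_k,u_k)$ are \textbf{independent} if $\ell\mapsto(\ell(z_1),\dots,\ell(z_k))$ maps $\G$ onto $\R^k$.
\end{defn}

\begin{defn}\label{def:rich}
$\G$ is \textbf{$k$-rich} at $(a_+,a_-)$ if, for all open neighborhoods $N_\pm$ of $a_\pm$, there is a nonempty open set $O\subseteq\G$ with the following property. Every nonempty open subset of $O$ contains a function having $k$ independent contacts $(z_j,u_j)$ with $z_j+yu_j\in N_y$ for all $j$ and $y$.
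\end{defn}

To find contacts, we use a part of the $\ell_p$ sphere that bends away from its supporting hyperplanes at least quadratically.

\begin{lem}\label{lem:norm}
There are a vector $e$ with $\|e\|_2=1$, an open neighborhood $V$ of $e$, a continuous map $v:V\to\R^d$ with $\|v(w)\|_p=1$, and a constant $c>0$ such that
\[
\langle w,v(w)-b\rangle\ge c\|v(w)-b\|_2^2\qquad\text{whenever }w\in V\text{ and }\|b\|_p\le1 .
\]
\end{lem}

\begin{proof}
Choose $e$ whose coordinates are nonzero and have distinct absolute values. For every $q\in[1,\infty]$, the norm $\nu=\|\cdot\|_q$ is smooth near $e$. Take $\tau,C>0$ such that $\nu$ is smooth, with Hessian of operator norm at most $2C$, on $B_2(e,2\tau)$. Let $V$ be the interior of $B_2(e,\tau)$ and let $v=\nabla\nu$. By duality, $\|v(w)\|_p=1$ and $\langle w,v(w)\rangle=\nu(w)$.

Put $\Delta=b-v(w)$, so that $\|\Delta\|_2\le2\sqrt d$. For $0<\lambda\le\tau/(2\sqrt d)$, H\"older's inequality and Taylor's theorem give
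\[
\langle w+\lambda\Delta,b\rangle\le\nu(w+\lambda\Delta)\le\langle w+\lambda\Delta,v(w)\rangle+C\lambda^2\|\Delta\|_2^2 .
\]
Hence $\langle w,-\Delta\rangle\ge(\lambda-C\lambda^2)\|\Delta\|_2^2$. Fix such a $\lambda<1/C$ and set $c=\lambda-C\lambda^2$.
\end{proof}

We fix $e,V,v$ and $c$ for the rest of the paper.

\begin{lem}\label{lem:contact}
Let $g$ be $C^2$, with $g(z)=0$ and $w=\nabla g(z)\in V$. If the Hessian of $g$ has operator norm less than $2c/r$ on $B_p(z,2r)$, then $(z,rv(w))$ is a contact of $g$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:norm} with $b=0$ gives $\langle w,v(w)\rangle>0$. A point $z'\ne z$ of $B(z+yrv(w))$ has the form $z'=z+yr(v(w)-b)$ with $\|b\|_p\le1$ and $b\ne v(w)$. The segment from $z$ to $z'$ lies in $B_p(z,2r)$. By Taylor's theorem and Lemma~\ref{lem:norm},
\[
yg(z')>r\langle w,v(w)-b\rangle-\frac cr\,r^2\|v(w)-b\|_2^2\ge0 .\qedhere
\]
\end{proof}

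\begin{lem}\label{lem:affine}
The space of affine functions on $\R^d$ is $d$-rich at $a_\pm=\pm rv(e)$.
\end{lem}

\begin{proof}
Given $N_\pm$, let $O$ be a sufficiently small neighborhood of $x\mapsto\langle e,x\rangle$. Each $g\in O$ has gradient $w\in V$ close to $e$, and its zero set is a hyperplane passing close to the origin. Choose $d$ affinely independent points $z_j$ of this hyperplane near the origin, so that $z_j+yrv(w)\in N_y$. The pairs $(z_j,rv(w))$ are contacts by Lemma~\ref{lem:contact}. They are independent because an affine function can take arbitrary values at affinely independent points.
\end{proof}

\subsubsection{Defining ladders}

\begin{defn}
A \textbf{$(k,M)$-ladder} is a collection of points $x(j,i,y)\in\R^d$, indexed by a \emph{column} $j\in[k]$, a \emph{height} $i\in[M]$ and a label $y\in\{\pm1\}$, such that
\begin{equation}\label{eq:overlap}
B(x(j,i,+1))\cap B(x(j,i',-1))\ne\emptyset\qquad\text{whenever }i\le i' .
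\end{equation}
For $t\in\{0,\dots,M\}^k$, let $X_t$ be the set of examples $(x(j,i,y),y)$ with $y(i-t_j-\frac12)>0$.
\end{defn}

In column $j$, the set $X_t$ contains the negative examples up to height $t_j$ and the positive examples above it.

\begin{lem}\label{lem:ladder}
Let $\G$ be $k$-rich, let $N_\pm$ and $O$ be as in Definition~\ref{def:rich}, and let $O'\subseteq O$ be nonempty and open. For every $M$ there is a $(k,M)$-ladder with all $x(j,i,y)\in N_y$ such that, for every $t$, some $g_t\in O'$ has positive slack at all examples in $X_t$.
\end{lem}

\begin{proof}
Take $g\in O'$ with contacts $(z_j,u_j)$ as in Definition~\ref{def:rich}. By independence, for every $t$ there is $\ell_t\in\G$ with $\ell_t(z_j)=(t_j+\frac12)\langle\nabla g(z_j),u_j\rangle$ for all $j$. For $0<\kappa\le2/M$, define
\[
x(j,i,y)=z_j+(y+\kappa i)u_j,\qquad g_t=g-\kappa\ell_t .
\]
If $i\le i'$, the point $z_j+\kappa iu_j$ is at distance $r$ from $x(j,i,+1)$ and at distance $|1-\kappa(i'-i)|r\le r$ from $x(j,i',-1)$. This proves \eqref{eq:overlap}. For small $\kappa$ we also have $x(j,i,y)\in N_y$ and $g_t\in O'$.

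Now fix $t,j,i,y$ with $y(i-t_j-\frac12)>0$, and let $Q=B(z_j+yu_j)$. Then $B(x(j,i,y))=Q+\kappa iu_j$. As $\kappa\to0$, uniformly in $z\in Q$,
\[
yg_t(z+\kappa iu_j)=yg(z)+\kappa\psi(z)+o(\kappa),
\qquad
\psi(z)=y\big(i\langle\nabla g(z),u_j\rangle-\ell_t(z)\big).
\]
The function $\psi$ is continuous, and $\psi(z_j)=y(i-t_j-\frac12)\langle\nabla g(z_j),u_j\rangle>0$. Let $Q'$ be a relatively open neighborhood of $z_j$ in $Q$ on which $\psi\ge\psi(z_j)/2$. On $Q'$ we have $yg\ge0$, and on the compact set $Q\setminus Q'$ the function $yg$ is bounded below by a positive constant. So for small $\kappa$ the displayed expression is positive on all of $Q$. There are finitely many choices of $(t,j,i,y)$, so one $\kappa$ works for all of them.
\end{proof}

\subsection{Bounding the robust loss}\label{app:loss}

\begin{lem}\label{lem:beta}
For all $k,n\ge1$ and $\xi\in(0,1)$ there is $M$ with the following property. For every $(k,M)$-ladder and every learning algorithm $A$, there is a random distribution $\D$ such that:
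\begin{enumerate}
\item almost surely, $\D$ is supported on some $X_t$ and gives both labels positive mass;
\item if $S\sim\D^n$ given $\D$, then $\L_r(A_S,\D)$ can be coupled with $Z\sim\Bet(k,n+k)$ so that
\[
\P[\L_r(A_S,\D)<Z-\xi]\le\xi .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta=\xi/(k+2)$. Independent uniform points in $[0,1]$, $n+2k-1$ in number, divide the interval into $n+2k$ spacings. Choose an integer $m\ge\max\{n+k,\,2k/\xi\}$ such that, with probability at least $1-\eta$, all these spacings have length at least $2/m$.

\paragraph{Step 1: Reducing classifiers to thresholds.}
For a classifier $f$, let $\cut_j(f)$ be the largest $i$ such that $f$ is astute at $(x(j,i,-1),-1)$, or $0$ if there is none. By this definition and by \eqref{eq:overlap},
\begin{equation}\label{eq:cut}
\begin{aligned}
&f\text{ is not astute at }(x(j,i,-1),-1)&&\text{if }i>\cut_j(f),\\
&f\text{ is not astute at }(x(j,i,+1),+1)&&\text{if }i\le\cut_j(f).
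\end{aligned}
\end{equation}

\paragraph{Step 2: Selecting heights.}
A \emph{query} consists of $n$ triples $(j_l,i_l,y_l)$ and $k$ further heights $s_1,\dots,s_k$, with all $n+k$ heights distinct. Its \emph{type} records the pairs $(j_l,y_l)$ and the relative order of $i_1,\dots,i_n,s_1,\dots,s_k$. A query is determined by its type and its set of heights. Its \emph{response} is the law, over the randomness of $A$, of
\[
\big(\mathbf 1[\cut_j(A_S)\ge s_j]\big)_{j\in[k]},\qquad\text{where }S=\big((x(j_l,i_l,y_l),y_l)\big)_{l\in[n]} .
\]
Partition the set of laws on $\{0,1\}^k$ into finitely many cells of total variation diameter at most $\eta$. Color each $(n+k)$-subset of $[M]$ by listing, for every type, the cell containing the corresponding response. The number of colors depends only on $n,k,\eta$. By the finite Ramsey theorem, if $M$ is large enough in terms of $n,k,\eta,m$, there is a set $H=\{h_1<\dots<h_{m+1}\}\subseteq[M]$ all of whose $(n+k)$-subsets have the same color. Thus
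\begin{equation}\label{eq:ramsey}
\text{queries of the same type with heights in }H\text{ have responses within total variation }\eta .
\end{equation}

\paragraph{Step 3: Defining the prior.}
Let $\theta_1<\dots<\theta_{2k-1}$ be the order statistics of $2k-1$ independent uniform variables in $[0,1]$, and put $\theta_0=0$ and $\theta_{2k}=1$. Give a number $u\in(\theta_{2j-2},\theta_{2j-1})$ the column $j$ and the label $-1$. Give a number $u\in(\theta_{2j-1},\theta_{2j})$ the column $j$ and the label $+1$. In both cases give it the height $h_{\sigma(u)}$, where
\[
\sigma(u)=\lceil mu\rceil+\mathbf 1[u\text{ has label }+1].
\]
This assigns a ladder example to almost every $u\in[0,1]$. Let $\D$ be the law of this example for uniform $u$. Both labels have positive mass, and $\D$ is supported on $X_t$ with $t_j=h_{\lceil m\theta_{2j-1}\rceil}$.

Generate $S$ from further independent uniform variables $U_1,\dots,U_n$. Let $\pi$ be the relative order of all $n+2k-1$ uniform variables. The vector of their spacings is uniform on the simplex and is independent of $\pi$. Let $\Omega$ be the event that every spacing has length at least $2/m$.

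\paragraph{Step 4: Probing both sides of each threshold.}
Let $L_j<\theta_{2j-1}<R_j$ be the two neighbors of $\theta_{2j-1}$ in the set $\{U_1,\dots,U_n,\theta_0,\dots,\theta_{2k}\}$. Define
\[
\sigma_j^-=\lceil mL_j\rceil+2,\qquad\sigma_j^+=\lceil mR_j\rceil-1 .
\]
On $\Omega$ the following hold.
\begin{itemize}
\item $2\le\sigma_j^-\le\sigma_j^+\le m$, because $R_j-L_j\ge4/m$.
\item $\sigma_j^+<\sigma_{j+1}^-$, because $R_j\le\theta_{2j}\le L_{j+1}$.
\item If $U_l<U_{l'}$, then $\lceil mU_{l'}\rceil\ge\lceil mU_l\rceil+2$, and so $\sigma(U_l)<\sigma(U_{l'})$.
\item If $U_l<\theta_{2j-1}$, then $U_l\le L_j$ and $\sigma(U_l)<\sigma_j^-$. If $U_l>\theta_{2j-1}$, then $U_l\ge R_j$ and $\sigma(U_l)>\sigma_j^+$.
\end{itemize}
Consider the two queries formed by the sample together with $s_j=h_{\sigma_j^-}$ for all $j$, or with $s_j=h_{\sigma_j^+}$ for all $j$. On $\Omega$, the heights of each are ordered like $U_1,\dots,U_n,\theta_1,\theta_3,\dots,\theta_{2k-1}$. So both have the same type, and this type is a function of $\pi$.

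Run $A$ once on $S$, and on $\Omega$ put $\omega_j^\pm=\mathbf 1[\cut_j(A_S)\ge h_{\sigma_j^\pm}]$. Condition on values of the uniform variables in $\Omega$. We have $\omega_j^-\ge\omega_j^+$, and by \eqref{eq:ramsey} their expectations differ by at most $\eta$. Hence $\omega^-\ne\omega^+$ with conditional probability at most $k\eta$.

For each value of $\pi$, fix one query of the corresponding type with heights in $H$, and let $\mu_\pi$ be its response. Conditionally on the uniform variables, draw $\omega\sim\mu_\pi$. By \eqref{eq:ramsey}, on $\Omega$ we can couple this draw with the run of $A$ so that $\omega\ne\omega^-$ with conditional probability at most $\eta$. Altogether, with probability at least $1-(k+2)\eta=1-\xi$,
\begin{equation}\label{eq:good}
\Omega\text{ holds and }\omega=\omega^-=\omega^+ .
\end{equation}

\paragraph{Step 5: Computing the loss.}
Define
\[
Z=\sum_{j:\,\omega_j=0}(\theta_{2j-1}-L_j)+\sum_{j:\,\omega_j=1}(R_j-\theta_{2j-1}).
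\]
This is a sum of $k$ distinct spacings whose positions are determined by $(\pi,\omega)$. The conditional law of $\omega$ given the uniform variables depends only on $\pi$, so $(\pi,\omega)$ is independent of the vector of spacings. A sum of $k$ fixed coordinates of a uniform probability vector with $n+2k$ coordinates has law $\Bet(k,n+k)$. Therefore $Z\sim\Bet(k,n+k)$.

Suppose that \eqref{eq:good} holds. If $\omega_j=0$, then $\cut_j(A_S)<h_{\sigma_j^-}$. Every $u$ with $L_j+2/m<u<\theta_{2j-1}$ has column $j$, label $-1$ and $\sigma(u)\ge\sigma_j^-$. If $\omega_j=1$, then $\cut_j(A_S)\ge h_{\sigma_j^+}$. Every $u$ with $\theta_{2j-1}<u<R_j-2/m$ has column $j$, label $+1$ and $\sigma(u)\le\sigma_j^+$. In either case, \eqref{eq:cut} shows that $A_S$ is not astute at the example assigned to $u$. Summing over $j$ gives $\L_r(A_S,\D)\ge Z-2k/m\ge Z-\xi$.
\end{proof}

\subsection{Putting it all together}\label{app:together}

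\begin{lem}\label{lem:general}
Let $\G$ be $k$-rich at $(a_+,a_-)$, and let $N_\pm$ be open neighborhoods of $a_\pm$. Let $\mathcal C$ be the family of distributions that give both labels positive mass, satisfy $x\in N_y$ almost surely, and admit some $g\in\G$ with positive slack almost surely. Then both parts of Theorem~\ref{thm:lower} hold with $\mathcal C$ in place of $\F_{r,\rho}$ and $k$ in place of $d$. Part 1 holds even if the suprema range only over finitely supported members of $\mathcal C$.
\end{lem}

\begin{proof}
Let $O$ be as in Definition~\ref{def:rich}.

\paragraph{Part 1.}
Given $n$ and $\xi$, take $M$ from Lemma~\ref{lem:beta} and a ladder from Lemma~\ref{lem:ladder}. The random distribution of Lemma~\ref{lem:beta} is finitely supported and belongs to $\mathcal C$. Averaging over this distribution as well as over $S$, we have
\begin{equation}\label{eq:average}
\P[\L_r(A_S,\D)>\epsilon]\ge\P[Z>\epsilon+\xi]-\xi,
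\qquad
\E\,\L_r(A_S,\D)\ge\frac{k}{n+2k}-2\xi .
\end{equation}
A supremum is at least an average, and $\P[Z>\epsilon]=\beta_k(n+2k,\epsilon)$. Letting $\xi\to0$ proves part 1.

\paragraph{Part 2.}
We construct finitely supported $\D_l\in\mathcal C$, integers $n_1<n_2<\cdots$, and nonempty bounded open sets $O_l$ with $\overline{O_l}\subseteq O_{l-1}$, where $O_0=O$. Every member of $O_l$ will have positive slack on the support of $\D_l$, and for $l\ge2$ we will have
\begin{equation}\label{eq:stage}
n_l\,E\L_r^{n_l}(A,\D_l)\ge\frac{k}{1+2/l}.
\end{equation}
To start, apply Lemma~\ref{lem:ladder} with $M=2$ and $t=(1,\dots,1)$. Let $\D_1$ be uniform on $X_t$, let $O_1$ be a small ball around $g_t$, and let $n_1=1$. This is possible because positive slack on a finite set is an open condition.

For $l\ge2$, put $\alpha_l=2^{-l}n_{l-1}^{-3}$. Given $n\ge2$, let $n'=\lceil(1+1/l)\alpha_ln\rceil$, and define an algorithm $A'$ on $n'$ examples as follows. It tosses $n$ coins, each showing heads with probability $\alpha_l$. If there are more than $n'$ heads, it returns a constant classifier. Otherwise it fills the positions showing heads with its own examples, fills the others with independent draws from $\D_{l-1}$, and runs $A$.

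Apply the argument for \eqref{eq:average} to $A'$, with $\xi=n^{-2}$ and with $O'=O_{l-1}$ in Lemma~\ref{lem:ladder}. We obtain a finitely supported $\D'\in\mathcal C$, and $g'\in O_{l-1}$ with positive slack on its support, such that $E\L_r^{n'}(A',\D')\ge k/(n'+2k)-2n^{-2}$. Let $\D_l=(1-\alpha_l)\D_{l-1}+\alpha_l\D'$. Given a sample from $\D'$, the algorithm $A'$ simulates $A$ on $\D_l^n$ unless there are too many heads. Since $\L_r(f,\D_l)\ge\alpha_l\L_r(f,\D')$ for every $f$,
\[
n\,E\L_r^n(A,\D_l)\ge\alpha_ln\Big(\frac{k}{n'+2k}-\frac2{n^2}-\P[\Bin(n,\alpha_l)>n']\Big).
\]
By the Chernoff bound, the right side tends to $k/(1+1/l)$ as $n\to\infty$. Fix $n=n_l>n_{l-1}$ large enough for \eqref{eq:stage}, together with the corresponding $\D_l$ and $g'$. A sufficiently small ball $O_l$ around $g'$ completes the stage.

The distributions $\D_l$ converge in total variation to some $\D$, and the distance from $\D_l$ to $\D$ is at most $\sum_{l'>l}\alpha_{l'}\le n_l^{-3}$. Replacing $\D_l$ by $\D$ therefore changes the left side of \eqref{eq:stage} by at most $n_l(n_l+1)n_l^{-3}$, which tends to $0$. Hence $\limsup_n n\,E\L_r^n(A,\D)\ge k$.

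By compactness, some $g$ lies in every $O_l$. It has positive slack on the union of the supports of the $\D_l$, and this union has $\D$-measure $1$. Both labels have positive mass because $\D\ge\prod_{l\ge2}(1-\alpha_l)\,\D_1$. Thus $\D\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:affine}, Lemma~\ref{lem:general} applies to the affine functions with $k=d$. Let $\Lambda=\|a_+-a_-\|_2>0$, and let $N_\pm$ be the open Euclidean balls of radius $\tau<\Lambda/2$ around $a_\pm$. Every $\D\in\mathcal C$ is linearly $r$-separable. Using the perpendicular bisector of $a_+$ and $a_-$ to bound its margin, we get
\begin{equation}\label{eq:aspect}
\rho(\D)\le\frac{\Lambda+2\tau}{\Lambda/2-\tau}.
\end{equation}
The right side tends to $2$ as $\tau\to0$. So $\mathcal C\subseteq\F_{r,\rho}$ for small $\tau$.
\end{proof}

\section{Proofs for Algorithm 1}\label{app:upper}

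We use two published results.

\begin{thm}[Campi and Garatti \cite{CG}]\label{thm:cg}
Let $\zeta$ be a random element of a set $T$. Let $C$ and $C_\zeta$, $\zeta\in T$, be closed convex subsets of $\R^k$, and fix a linear objective. Suppose that every intersection of $C$ with finitely many of the $C_\zeta$ has nonempty interior and contains a unique minimizer of the objective. Let $\hat w$ be the minimizer obtained from $N\ge k$ independent copies of $\zeta$. Then
\[
\P\big[\P_\zeta(\hat w\notin C_\zeta)>\epsilon\big]\le\P[\Bin(N,\epsilon)<k].
\]
\end{thm}

\begin{thm}[van den Dries and Miller \cite{DM}]\label{thm:omin}
Let $\R_{\mathrm{an},\exp}$ be the ordered real field expanded by the exponential function and by the restrictions of real-analytic functions to compact boxes. Every subset of $\R$ that is first-order definable with parameters in $\R_{\mathrm{an},\exp}$ is a finite union of points and intervals.
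\end{thm}

In this appendix, $k\ge1$, the map $\Phi:\R^d\to\R^k$ is real-analytic, and $\G$ is the span of $1,\Phi_1,\dots,\Phi_k$. We write $A$ for Algorithm 1. Its prediction is Borel in $(S,z)$, so the event that it is not astute is analytic, and hence measurable for the completed measures.

\begin{lem}\label{lem:program}
Fix $(x_1,y_1)$.
\begin{enumerate}
\item Each $C_\eta(x,y)$ is compact and convex. If an intersection of finitely many (and at least one) of these sets is nonempty, then the first coordinate has a unique minimizer on it.
\item For any sample $S$ and example $(x,y)$, if $A_S$ is not astute at $(x,y)$, then $w^{1/l}\notin C_{1/l}(x,y)$ for all sufficiently large $l$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $w\mapsto\slack(g_w;x,y)$ is concave and Lipschitz. Hence $\slack(g_w;x,y)-\eta(1+\|w\|_2^2)$ is continuous, strictly concave, and tends to $-\infty$ as $\|w\|_2\to\infty$. This gives compactness, convexity and the existence of a minimizer. The midpoint of two distinct minimizers would satisfy every constraint strictly, and its first coordinate could then be decreased. This proves part 1.

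For part 2, consider $I=\{\eta>0:w^\eta\in C_\eta(x,y)\}$. Its definition is first-order. Besides arithmetic, it involves only the $\ell_p$ norm and the values of $\Phi$ on a compact box containing $B(x),B(x_1),\dots,B(x_n)$. By Theorem~\ref{thm:omin}, $I$ contains either all sufficiently small $\eta>0$ or none of them. In the first case, $yg_{w^{1/l}}>0$ on $B(x)$ for all large $l$, so $A_S$ is astute at $(x,y)$.
\end{proof}

\begin{lem}\label{lem:upper}
If $\L_r(f_g,\D)=0$ for some $g\in\G$, then $\P_{S\sim\D^n}[\L_r(A_S,\D)>\epsilon]\le\beta_k(n,\epsilon)$ for all $\epsilon\in(0,1)$, and $E\L_r^n(A,\D)\le k/n$.
\end{lem}

\begin{proof}
The second bound follows from the first by integrating over $\epsilon$. The first is trivial for $n\le k$, so assume that $n>k$.

\paragraph{Case 1: Uniformly positive slack.}
Suppose that some $g^*\in\G$ has slack at least $a>0$ on a set $T$ of full measure. Condition on $(x_1,y_1)\in T$. The function $g^*/|g^*(x_1)|$ takes the value $y_1$ at $x_1$, so it equals $g_{w^*}$ for some $w^*$. If
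\[
\eta(1+\|w^*\|_2^2)<a/|g^*(x_1)|,
\]
then $w^*$ is interior to $C_\eta(x,y)$ for every $(x,y)\in T$. By part 1 of Lemma~\ref{lem:program}, Theorem~\ref{thm:cg} then applies with $C=C_\eta(x_1,y_1)$ and $N=n-1$. Thus the random variables
\[
V_l=\P_{(x,y)\sim\D}[w^{1/l}\notin C_{1/l}(x,y)]
\]
satisfy $\P[V_l>\epsilon]\le\beta_k(n,\epsilon)$ for all large $l$. Part 2 of Lemma~\ref{lem:program} and Fatou's lemma give $\L_r(A_S,\D)\le\liminf_lV_l$. A second application of Fatou's lemma gives
\[
\P[\L_r(A_S,\D)>\epsilon]\le\liminf_l\P[V_l>\epsilon]\le\beta_k(n,\epsilon).
\]
Averaging over $(x_1,y_1)$ finishes this case.

\paragraph{Case 2: The general case.}
Almost surely, $\min_{B(x)}g\ge0$ for positive examples and $\max_{B(x)}g<0$ for negative examples. For $a>0$, let $T_a$ consist of the positive examples with $\min_{B(x)}g\ge0$ and the negative examples with $\max_{B(x)}g\le-2a$. Then $\tau_a=1-\D(T_a)$ tends to $0$ as $a\to0$. The function $g+a\in\G$ has slack at least $a$ on $T_a$, so Case 1 applies to $\D_a=\D(\cdot\mid T_a)$.

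The total variation distance between $\D^n$ and $\D_a^n$ is at most $n\tau_a$, and $\L_r(f,\D)\le\L_r(f,\D_a)+\tau_a$ for every $f$. For small $a$, therefore,
\[
\P_{S\sim\D^n}[\L_r(A_S,\D)>\epsilon]\le n\tau_a+\beta_k(n,\epsilon-\tau_a).
\]
Let $a\to0$.
\end{proof}

Theorem~\ref{thm:upper} is the case $\Phi(z)=z$ of Lemma~\ref{lem:upper}.

\section{Details for Kernel Classifiers}\label{app:kernel}

A nonzero function in a space of dimension $k+1$ has at most $k$ independent contacts, since it vanishes at all of them. The next lemma shows that in an analytic space this number is attained after an arbitrarily small perturbation. It is a local analogue of the classical fact that a general hyperplane section of a nondegenerate irreducible projective variety spans its hyperplane.

\begin{lem}\label{lem:analytic}
Let $d\ge2$, and let $\G$ be a $(k+1)$-dimensional space of real-analytic functions on $\R^d$ that contains the constants. Suppose that $g_*,b\in\G$ and $z_*\in\R^d$ satisfy the following.
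\begin{itemize}
\item $g_*(z_*)=0$, $\nabla g_*(z_*)=e$, and the vectors $e$ and $\nabla b(z_*)$ are linearly independent.
\item The Hessian of $g_*$ has operator norm less than $2c/r$ on $B_p(z_*,3r)$.
\end{itemize}
Then $\G$ is $k$-rich at $a_\pm=z_*\pm rv(e)$.
\end{lem}

\begin{proof}
Fix neighborhoods $N_\pm$ of $a_\pm$.

\paragraph{Step 1: Parametrizing the zero sets.}
Write the point $z_*+x'+te$, with $x'\in e^\perp$, as $(x',t)$. Let $U=\{x'\in e^\perp:\|x'\|_2<\tau\}$ and $Q=U\times(-\tau,\tau)$. On $\overline Q$ we have $g_*(x',t)=t+O(\tau^2)$. Choose $\tau$ small, and then a small open neighborhood $O$ of $g_*$ in $\G$, so that every $g\in O$ has these properties:
\begin{enumerate}
\item[(i)] $\partial_tg>0$ on $\overline Q$, and $g(x',-\tau)<0<g(x',\tau)$ for all $x'\in\overline U$;
\item[(ii)] $\nabla g$ and $\nabla b$ are linearly independent throughout $\overline Q$;
\item[(iii)] every zero $z\in Q$ of $g$ belongs to a contact $(z,u)$ of $g$ with $z+yu\in N_y$ for $y=\pm1$.
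\end{enumerate}
Property (iii) follows from Lemma~\ref{lem:contact} and the continuity of $v$. Here we use that the strict Hessian bound on the compact set $B_p(z_*,3r)$ persists near $g_*$.

By (i), for each $x'\in U$ the function $g$ has a unique zero $\Gamma_g(x')\in Q$ with first component $x'$. By the implicit function theorem, this zero depends analytically on $(g,x')$. Define the linear map
\[
T_g:\G\to C(U),\qquad T_g\ell=\ell\circ\Gamma_g .
\]
If $T_g$ has rank $k$, then there are $k$ points of $\Gamma_g(U)$ whose evaluation functionals on $\G$ are linearly independent. By (iii) they give $k$ independent contacts. So let $O'\subseteq O$ be nonempty and open, and choose $g\in O'$ for which the rank of $T_g$ is largest. It suffices to prove that $\ker T_g=\R g$.

\paragraph{Step 2: Two properties of the image.}
Let $W=T_g\G$. It contains the constants. It also contains the nonconstant function $T_gb$: if $b$ were constant on the hypersurface $\Gamma_g(U)$, its gradient there would be a multiple of $\nabla g$, contrary to (ii).

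Next, any continuous function $\chi$ on $U$ with $\chi W\subseteq W$ is constant. Indeed, $1,\chi,\chi^2,\dots$ all lie in the finite-dimensional space $W$. So $\chi$ satisfies a nonzero polynomial equation and takes finitely many values, and $U$ is connected.

\paragraph{Step 3: Perturbing the zero set.}
Let $\ell\in\ker T_g$ be nonzero. By (i), the map $(x',t)\mapsto(x',g(x',t))$ is an analytic diffeomorphism from $Q$ onto an open set containing $U\times\{0\}$. So on $Q$ we can write $\ell=F(x',g)$ with $F$ analytic and $F(\cdot,0)=0$. A nonzero analytic function on $\R^d$ does not vanish on an open set. Hence there are an integer $j\ge1$, which we call the \emph{order} of $\ell$, and an analytic function $h\not\equiv0$ on $U$ such that, for each $x'\in U$,
\[
F(x',t)=h(x')t^j+O(|t|^{j+1})\qquad(t\to0).
\]
Take any $a\in\G$ and put $g_s=g-sa$, which lies in $O'$ for small $s$. On the zero set of $g_s$ we have $g=sa$. Therefore, pointwise on $U$ as $s\to0$,
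\[
s^{-j}T_{g_s}\ell\to h\,(T_ga)^j,\qquad\text{and}\qquad T_{g_s}\ell'\to T_g\ell'\quad\text{for every }\ell'\in\G .
\]
Suppose that $h\,(T_ga)^j\notin W$. Then this function and a basis of $W$ are linearly independent, so the matrix of their values at suitably chosen points has nonzero determinant. The same holds for the approximating functions when $s\ne0$ is small. These functions lie in $T_{g_s}\G$, so $T_{g_s}$ has larger rank than $T_g$, a contradiction. We conclude that
\[
h\omega^j\in W\qquad\text{for every }\omega\in W .
\]

\paragraph{Step 4: Identifying the kernel.}
Apply the last inclusion to $\omega+s\omega'$, with $\omega,\omega'\in W$, and take the coefficient of $s$. This gives $h\omega^{j-1}W\subseteq W$. By Step 2, $h\omega^{j-1}$ is constant for every $\omega\in W$. Taking $\omega=1$ shows that $h$ is a nonzero constant. Taking $\omega=T_gb$ then shows that $j=1$.

Thus every nonzero element of $\ker T_g$ has order $1$ and a constant leading coefficient. The function $\ell-hg$ belongs to $\ker T_g$, and its first-order coefficient vanishes identically. It must therefore be zero, so $\ell\in\R g$.
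\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We first explain how the aspect ratio is controlled. The map $\phi$ is continuous because $K$ is. If $\phi(a_+)\ne\phi(a_-)$, let $N_\pm$ be the preimages under $\phi$ of the open balls of radius $\tau$ around $\phi(a_\pm)$. The estimate \eqref{eq:aspect} holds in the feature space with $\Lambda=\|\phi(a_+)-\phi(a_-)\|$. So for small $\tau$, every distribution with $x\in N_y$ almost surely has an image of aspect ratio at most $\rho$.

\paragraph{Regular kernels.}
Let $z_*$ be a point at which the gradients of the members of $\G_K$ span $\R^d$. Since $\G_K$ contains the constants, there are $g_*,b\in\G_K$ satisfying the first hypothesis of Lemma~\ref{lem:analytic}. The Hessian of $g_*$ is locally bounded, so the second hypothesis holds for all $r$ below some $r_0>0$. If $\G_K$ contains the affine functions, we take $g_*$ affine and $r_0=\infty$.

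Let $r<r_0$ and $a_\pm=z_*\pm rv(e)$. Lemma~\ref{lem:contact} gives $g_*(a_+)>0>g_*(a_-)$. As $g_*$ is a linear functional of $\phi$, it follows that $\phi(a_+)\ne\phi(a_-)$, and we choose $N_\pm$ as above. Lemmas~\ref{lem:analytic} and~\ref{lem:general} now apply to every finite-dimensional subspace $\G\subseteq\G_K$ containing $1$, $g_*$ and $b$, with $k=\dim\G-1$. The resulting family $\mathcal C$ is contained in $\F^K_{r,\rho}$.

If $\G_K$ is finite-dimensional, taking $\G=\G_K$ gives all the lower bounds in part 1. The upper bounds follow from Lemma~\ref{lem:upper}, with $1,\Phi_1,\dots,\Phi_k$ a basis of $\G_K$.

If $\G_K$ is infinite-dimensional, then $k$ can be taken arbitrarily large. For fixed $n$, the law $\Bet(k,n+k)$ concentrates at $\frac12$ as $k\to\infty$. Hence $E_n(\F^K_{r,\rho})\ge\frac12$, and $P_{n,\epsilon}(\F^K_{r,\rho})=1$ for $\epsilon<\frac12$. A uniformly random constant classifier shows that $E_n(\F^K_{r,\rho})\le\frac12$.

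\paragraph{Universal kernels.}
Let $\G$ be the space of polynomials of degree at most $t$, where $t\ge1$, and let $k=\binom{d+t}{t}-1$. By Lemma~\ref{lem:analytic} with $g_*=\langle e,\cdot\rangle$ and $z_*=0$, the space $\G$ is $k$-rich at $a_\pm=\pm rv(e)$ for every $r>0$. Universality implies that $\phi(a_+)\ne\phi(a_-)$, so we can again choose $N_\pm$ as above.

Let $\D\in\mathcal C$ be finitely supported. Some polynomial has positive slack on its support. Approximating this polynomial uniformly on the union of the finitely many balls involved, we find a member of $\G_K$ that also has positive slack there. Thus $\D\in\F^K_{r,\rho}$. Part 1 of Lemma~\ref{lem:general} uses only finitely supported distributions, so its bounds hold for $\F^K_{r,\rho}$. Letting $t\to\infty$ finishes the proof as in the previous paragraph.
\end{proof}

\end{document}
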